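\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CP}{\mathbb{CP}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Knots and universality among phase retrieval dual frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can the phase retrieval duals of a frame be classified? We study this question up to continuous deformation, for frames of $m\geq m_0$ vectors in dimension $n\geq2$, where $m_0=2n-1$ over the reals and $m_0=4n-4$ over the complex numbers. For every such frame, the phase retrieval duals form a connected set exactly when $m>m_0$, and the first nontrivial homotopy occurs in degree $m-m_0$.

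For $4n-4$ complex vectors we introduce an integer invariant, the writhe, which measures how the intensity map knots complex projective space. For $n\geq4$ it classifies the intensity maps up to isotopy. We compute it for an explicit family of frames, where it reaches the Catalan number $C_{n-2}$. It follows that the phase retrieval duals of every frame of $4n-4$ vectors have at least $C_{n-2}+1$ components.

For $2n-1$ real vectors the number of components is $2^{\Theta(n^3)}$. Every finite connected simplicial complex is homotopy equivalent to the component of the canonical dual for some such frame, and is a homotopy retract of a component for every such frame once $n$ is large.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

The frame theoretic study of phase retrieval began with Balan, Casazza and Edidin \cite{BCE}. Arabyani-Neyshaburi, Arefijamaal and Kamyabi-Gol \cite{AAK} connected it with duality. They asked whether the phase retrieval duals of a frame are dense among its duals, and whether they can be classified. They proved density for phase retrieval frames of $2n-1$ vectors in $\R^n$. For three vectors in $\R^2$ they also found a complete description: the phase retrieval duals form a plane with three lines removed.

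This paper concerns the classification problem. Phase retrieval is an open condition, so we ask when one phase retrieval dual can be moved to another without losing injectivity, and what shape the resulting classes have. For unit norm tight frames the corresponding question is the frame homotopy problem, solved in \cite{CMS}. We fix notation and recall the necessary facts before describing the results.

Throughout, $\F$ is $\R$ or $\C$, $n\geq2$, and
\[
m_0=2n-1\quad(\F=\R),\qquad\qquad m_0=4n-4\quad(\F=\C).
\]
Dimensions are real dimensions, and $\delta_j$ denotes a standard basis vector. We identify a family $\Psi=\{\psi_j\}_{j=1}^m$ in $\F^n$ with the $n\times m$ matrix having these columns. It is a \emph{frame} if its frame operator $S_\Psi=\Psi\Psi^*$ is invertible, a \emph{Parseval frame} if $S_\Psi=I$, and \emph{full spark} if any $n$ of its vectors are independent. For a frame $\Psi$, the frame $\widehat\Psi=S_\Psi^{-1/2}\Psi$ is Parseval. The \emph{duals} of a frame $\Phi$ form the affine space
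\[
D_\Phi=\{\Psi\in\F^{n\times m}:\Psi\Phi^*=I\},
\]
which contains the \emph{canonical dual} $S_\Phi^{-1}\Phi$.

\begin{defn}
A frame $\Psi$ \emph{does phase retrieval} if the equalities $|\langle x,\psi_j\rangle|=|\langle y,\psi_j\rangle|$, $1\leq j\leq m$, force $x=\theta y$ with $|\theta|=1$. The set of duals of $\Phi$ that do phase retrieval is denoted by $PD_\Phi$.
\end{defn}

\begin{thm}[\cite{BCE,CEHV}]\label{known}
A generic frame of $m\geq m_0$ vectors in $\F^n$ does phase retrieval. A frame of $2n-1$ vectors in $\R^n$ does phase retrieval if and only if it is full spark.
\end{thm}

We use the standard lifting to self-adjoint matrices \cite{BCMN}. Put $\Lambda_\Psi(Q)=(\psi_j^*Q\psi_j)_{j=1}^m\in\R^m$, so that $\Lambda_\Psi(xx^*)$ lists the intensities of $x$. Then
\begin{equation}\label{basic}
\Lambda_{U\Psi}(Q)=\Lambda_\Psi(U^*QU),\qquad \sum_{j=1}^m\Lambda_\Psi(Q)_j=\tr(S_\Psi Q).
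\end{equation}
Let
\[
Y=\{xx^*-yy^*: x,y\in\F^n\text{ linearly independent}\}.
\]
These are the indefinite self-adjoint matrices of rank two. They form a manifold of dimension $m_0$, with closure $\overline Y=Y\cup\{\pm xx^*:x\in\F^n\}$. An \emph{ambiguity} of $\Psi$ is a matrix $Q\in Y$ with $\Lambda_\Psi(Q)=0$. A frame does phase retrieval exactly when it has no ambiguity. By \eqref{basic}, this property is preserved by $\Psi\mapsto U\Psi$ for $U\in GL_n(\F)$.

Let $X\subset Y$ be the set of differences $P-P'$ of two mutually orthogonal rank one projections. It is a compact manifold of dimension $m_0-2$. The formula
\begin{equation}\label{coord}
Q=(r+\tau)P-(r-\tau)P',\qquad P-P'\in X,\quad r>|\tau|,
\end{equation}
identifies $Y$ with the product of $X$ and an open sector of the plane. We write $H_t$ for the hyperplane of vectors in $\R^m$ whose coordinates add up to $t$.

Our results are the following. Unless stated otherwise, $\Phi$ is an arbitrary frame, which need not do phase retrieval itself.

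\begin{itemize}
\item[(1)] For $m\geq m_0$, the set $PD_\Phi$ is connected if and only if $m>m_0$. Its first nontrivial homotopy is in degree $m-m_0$ (Theorem \ref{conn}).

\item[(2)] For $\F=\C$ and $m=4n-4$, each phase retrieval dual embeds $\CP^{n-1}$ in $\R^{4n-5}$. We attach to it an integer, the writhe, which is constant on components. The writhe takes exactly the values $-M_n,-M_n+2,\dots,M_n$, where $M_n$ does not depend on $\Phi$ and
\[
C_{n-2}=\frac1{n-1}\binom{2n-4}{n-2}\leq M_n\leq2^{4n-5}.
\]
For $n\geq4$, two duals give isotopic embeddings if and only if their writhes agree (Theorem \ref{class}). The lower bound comes from an exact formula (Theorem \ref{catalan}).

\item[(3)] For $\F=\R$ and $m=2n-1$, there are $2^{\Theta(n^3)}$ components. As $n$ and $\Phi$ vary, the component of the canonical dual takes the homotopy type of every finite connected simplicial complex (Theorem \ref{univ} and Proposition \ref{count}).
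\end{itemize}

The main contribution is (2). In the real case, the signs of the minors of a dual separate components. In the complex case no such combinatorial data are available, and the writhe takes their place. We do not determine $M_n$ in general, we do not claim that duals of equal writhe lie in the same component, and we do not treat complex frames with fewer than $4n-4$ vectors.

Several ingredients come from earlier work. Heinosaari, Mazzarella and Wolf \cite{HMW} regarded injective measurements as embeddings of projective space, and derived lower bounds on $m$ from non-embedding theorems. We study the isotopy classes of these embeddings, using Haefliger's theorem \cite{Hae}. The name of our invariant follows Viro's writhe of real algebraic links \cite{Viro}, and its jumps resemble the wall crossing of degrees of real projections \cite{OT}. The frames for which we compute it are a variant of those of Bodmann and Hammen \cite{BH}. The computation was suggested by the work of Eremenko and Gabrielov on real Wronski maps \cite{EG}. The results in (3) transfer to dual frames Mn\"ev's universality theorem \cite{Mnev} and the method used to count order types \cite{Alon}.

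Section 2 treats connectivity over both fields. Section 3 develops the writhe and gives examples. Section 4 deals with $2n-1$ real vectors.

\section{Connectivity of Phase Retrieval Dual Frames}

In this section we find the exact connectivity of $PD_\Phi$. We first explain how to pass from arbitrary frames to the duals of a fixed one.

\begin{lem}\label{transfer}
Let $\Phi$ be a frame of $m$ vectors in $\F^n$, and put
\[
\mathcal U_\Phi=\{\Psi:\det(\Psi\Phi^*)\neq0\},\qquad \pi_\Phi(\Psi)=(\Psi\Phi^*)^{-1}\Psi .
\]
\begin{itemize}
\item[(i)] The set $\mathcal U_\Phi$ is open and dense in $\F^{n\times m}$, and $(U,\Psi)\mapsto U\Psi$ is a diffeomorphism of $GL_n(\F)\times D_\Phi$ onto it. A frame $\Psi\in\mathcal U_\Phi$ does phase retrieval if and only if $\pi_\Phi(\Psi)\in PD_\Phi$.
\item[(ii)] The phase retrieval frames form an open set. The set $D_\Phi\setminus PD_\Phi$ is closed and semialgebraic, of codimension at least $m-m_0+1$ in $D_\Phi$.
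\end{itemize}
\end{lem}

\begin{proof}
The polynomial $\det(\Psi\Phi^*)$ is nonzero at $\Psi=\Phi$. The map in (i) has the inverse $\Psi\mapsto(\Psi\Phi^*,\pi_\Phi(\Psi))$. This proves (i).

By \eqref{basic}, an ambiguity of a Parseval frame has trace zero. So $\Psi$ does phase retrieval if and only if $\Lambda_{\widehat\Psi}$ has no zero on the compact set $X$, which is an open condition. Now consider the semialgebraic set
\begin{equation}\label{inc}
\mathcal I_m=\{(Q,\Psi)\in Y\times\F^{n\times m}:\|Q\|=1,\ \Lambda_\Psi(Q)=0\}.
\end{equation}
For fixed $Q$, every column of $\Psi$ is confined to the real hypersurface
\[
\mathcal N(Q)=\{\psi\in\F^n:\psi^*Q\psi=0\}.
\]
Hence $\dim\mathcal I_m\leq(m_0-1)+\dim\F^{n\times m}-m$. The frames that fail phase retrieval lie in the projection of $\mathcal I_m$, so they have codimension at least $m-m_0+1$. The product structure in (i) gives the same bound in $D_\Phi$.
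\end{proof}

Families with one vector fewer than $m_0$ govern how phase retrieval can be lost.

\begin{defn}
A family $\Theta$ of $m_0-1$ vectors in $\F^n$ is \emph{regular} if it is full spark and $0$ is a regular value of $\Lambda_\Theta:Y\to\R^{m_0-1}$.
\end{defn}

\begin{lem}\label{regular}
Almost every family of $m_0-1$ vectors is regular. Up to real multiples, a regular family has finitely many ambiguities $Q_1,\dots,Q_N$, and $\mathcal N(Q_k)\cap\mathcal N(Q_l)$ has codimension at least two in $\F^n$ for $k\neq l$. Some regular family has $N\geq1$.
\end{lem}

\begin{proof}
The kernel of any $Q\in Y$ has codimension at least two. Hence the part of $\mathcal I_{m_0-1}$ where $Q\theta_j=0$ for some $j$ has dimension less than $\dim\F^{n\times(m_0-1)}$, and it projects to a null set. On the open set where all $Q\theta_j\neq0$, the map $(Q,\Theta)\mapsto\Lambda_\Theta(Q)$ is a submersion, as one sees by varying the vectors separately. The parametric transversality theorem now gives the first assertion.

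The ambiguities of a regular family form a semialgebraic curve that is invariant under multiplication by nonzero reals. It is therefore a finite union of punctured lines.

If $\F=\C$, the real quadratic forms $\psi^*Q_k\psi$ have rank four, so they are irreducible. Two of them are not proportional, so their common zeros have codimension at least two. If $\F=\R$, then $\mathcal N(Q_k)$ is a union of two hyperplanes. By full spark, these split the $2n-2$ vectors into two groups of $n-1$. Either hyperplane thus determines the other, and different sets $\mathcal N(Q_k)$ have no hyperplane in common.

Finally, fix $Q\in Y$. A quadratic form vanishing on $\mathcal N(Q)$ is a multiple of $\psi^*Q\psi$. So the functionals $R\mapsto\theta^*R\theta$ with $\theta\in\mathcal N(Q)$ have common kernel $\R Q$ on the tangent space $T_QY$, and we can choose $m_0-1$ of them that are independent there. By the implicit function theorem, every family near the resulting $\Theta$ has an ambiguity. Almost all of these families are regular.
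\end{proof}

In the complex case the last assertion also follows from Li's work on Vinzant's conjecture \cite{Li}.

\begin{thm}\label{conn}
Let $\Phi$ be a frame of $m\geq m_0$ vectors in $\F^n$. For $0\leq k<m-m_0$, every continuous map $S^k\to PD_\Phi$ is null-homotopic. For $k=m-m_0$, some such map is not. In particular, $PD_\Phi$ is connected if and only if $m>m_0$.
\end{thm}

\begin{proof}
Put $c=m-m_0+1$, and let $k+1<c$. Since $PD_\Phi$ is open, a given map $S^k\to PD_\Phi$ is homotopic to a piecewise linear one. Extend the latter to a piecewise linear map of the ball into the affine space $D_\Phi$. By Lemma \ref{transfer}(ii), a generic small translate of the extension avoids $D_\Phi\setminus PD_\Phi$. This proves the first assertion.

For the second, reorder $\Phi$ so that its first $n$ vectors form a basis. By Lemma \ref{regular}, we can choose a regular family $\Theta$ with ambiguities $Q_1,\dots,Q_N$, $N\geq1$, and a vector
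\[
\eta\in\mathcal N(Q_1)\setminus\Big(\ker Q_1\cup\bigcup_{k\geq2}\mathcal N(Q_k)\Big).
\]
For $s\in\R^c$ set
\[
\Psi_s=(\Theta,\ \eta+s_1Q_1\eta,\ \dots,\ \eta+s_cQ_1\eta).
\]
After multiplying the first $n$ vectors of $\Theta$ by a large constant, we have $\Psi_0\in\mathcal U_\Phi$. Note that
\[
(\eta+tQ_1\eta)^*Q_1(\eta+tQ_1\eta)=2t\|Q_1\eta\|^2+O(t^2).
\]
So, for a small closed ball $B$ around $0\in\R^c$, the zeros of $(Q,s)\mapsto\Lambda_{\Psi_s}(Q)$ on $Y\times B$ are exactly the points $(tQ_1,0)$ with $t\neq0$. The map is a submersion at these points: variations of $Q$ control the first $m_0-1$ coordinates, and variations of $s$ control the others. Thus $\gamma(s)=\pi_\Phi(\Psi_s)$ maps $B$ into $D_\Phi$ and $\partial B$ into $PD_\Phi$.

To any continuous $\beta:B\to D_\Phi$ that agrees with $\gamma$ on $\partial B$, associate
\[
G_\beta:X\times B\to H_0,\qquad G_\beta(Q,s)=\Lambda_{\widehat{\beta(s)}}(Q).
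\]
This map is odd in $Q$. It therefore defines a section of a vector bundle of rank $m-1$ over the compact $(m-1)$-manifold $(X/\pm)\times B$, with no zeros on the boundary. Its number of zeros modulo two, counted after a small transverse perturbation, is invariant under homotopies fixed on the boundary. As $D_\Phi$ is convex, this number is the same for all $\beta$.

For $\beta=\gamma$ there is exactly one zero. By \eqref{basic}, the map $(Q,s)\mapsto\Lambda_{\widehat{\gamma(s)}}(Q)$ on $Y\times B$ is a submersion at that zero, and the sum of its coordinates is $\tr Q$. Its restriction to the matrices of trace zero is then a submersion onto $H_0$. The radial direction lies in the kernel, so the zero of $G_\gamma$ is transverse. Hence every $G_\beta$ has a zero, and $\gamma|_{\partial B}$ does not extend to a map $B\to PD_\Phi$.
\end{proof}

\section{Knotted Dual Frames in the Complex Case}

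In this section $\F=\C$ and $m=4n-4$. Theorem \ref{conn} says that $PD_\Phi$ is disconnected. We now show that it has exponentially many components, and that these stay apart even if arbitrary continuous injective measurements are allowed along the way.

Identify $\CP^{n-1}$ with the set of rank one orthogonal projections. The \emph{intensity map} of a frame $\Psi$ is
\[
F_\Psi:\CP^{n-1}\to H_1\cong\R^{4n-5},\qquad F_\Psi(P)=\frac{\Lambda_\Psi(P)}{\tr(S_\Psi P)}.
\]
It is injective exactly when $\Psi$ does phase retrieval, and it is then a smooth embedding. Indeed, $F_\Psi$ differs from $F_{\widehat\Psi}$ by a projective transformation of the domain, $F_{\widehat\Psi}$ is the restriction of the linear map $\Lambda_{\widehat\Psi}$, and the nonzero tangent vectors of $\CP^{n-1}$ belong to $Y$.

The manifold $X$ is now a complex flag manifold. It is closed, connected and orientable, and its dimension $4n-6$ equals that of the unit sphere of $H_0$. We fix orientations of both.

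\begin{defn}
The \emph{writhe} $w(F)$ of a continuous injection $F:\CP^{n-1}\to H_1$ is the degree of the map
\[
X\to S^{4n-6},\qquad P-P'\mapsto\frac{F(P)-F(P')}{\|F(P)-F(P')\|}.
\]
For a phase retrieval frame we put $w(\Psi)=w(F_\Psi)$.
\end{defn}

The writhe is constant along any continuous family of injections, so it is locally constant on phase retrieval frames. Since $GL_n(\C)$ is connected, $w(U\Psi)=w(\Psi)$. Exchanging two frame vectors reflects $H_0$, and so changes the sign of $w$.

Sending $Q$ to its range makes $X$ a bundle of $2$-spheres over a complex Grassmannian, and $Q\mapsto-Q$ is the antipodal map of each fibre. This involution therefore reverses the orientation of $X$. It also changes the sign of $\tau$ in \eqref{coord}, so it preserves the orientation of $Y$.

\begin{lem}\label{degree}
Let $n\geq3$. For a suitable orientation of $Y$, the following holds for every phase retrieval frame $\Psi$. If $y\in\R^m$ is a regular value of $\Lambda_\Psi|_Y$ outside $E=\{\pm\Lambda_\Psi(xx^*):x\in\C^n\}$, then
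\begin{equation}\label{sum}
w(\Psi)=\sum_{Q\in Y,\ \Lambda_\Psi(Q)=y}\sgn\det\big(\Lambda_\Psi|_{T_QY}\big).
\end{equation}
Moreover, $|w(\Psi)|\leq2^{4n-5}$.
\end{lem}

\begin{proof}
On the closed cone $\overline Y$, the linear map $\Lambda_\Psi$ vanishes only at $0$, so it is proper there. Hence $E$ is closed, and $\Lambda_\Psi|_Y$ is proper over $\R^m\setminus E$. The semialgebraic set $E$ has dimension at most $2n-1\leq m-2$, so its complement is connected. Consequently the sum in \eqref{sum} is finite and independent of $y$.

By \eqref{basic} and the connectedness of $GL_n(\C)$, the sum does not change when $\Psi$ is replaced by $\widehat\Psi$. So assume that $\Psi$ is Parseval. Then $w(\Psi)$ is the degree of $G=\Lambda_\Psi/\|\Lambda_\Psi\|$ on $X$. Take for $y$ a regular value of $G$. As $y$ is a nonzero vector of $H_0$, it is not in $E$.

In the coordinates \eqref{coord}, the entries of $\Lambda_\Psi(Q)$ add up to $2\tau$. The preimages of $y$ thus have $\tau=0$, and they correspond to the points of $G^{-1}(y)$. At each of them the Jacobian is block triangular. Its diagonal blocks are a positive multiple of the differential of $G$, and two positive numbers coming from $r$ and $\tau$. This proves \eqref{sum}, with an orientation independent of $\Psi$.

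For the bound, choose $y$ generically, so that every preimage has nonzero leading minors of orders one and two. Elimination writes such a matrix uniquely as $\pm(xx^*-zz^*)$ with $x_1>0$, $z_1=0$ and $z_2>0$. This gives $4n-4$ real local coordinates on $Y$. For each of the two signs, $\Lambda_\Psi(Q)=y$ is a system of $4n-4$ quadratic equations. By B\'ezout's theorem it has at most $2^{4n-4}$ nondegenerate solutions. Each preimage accounts for the four solutions $(\pm x,\pm z)$, so there are at most $2^{4n-5}$ preimages.
\end{proof}

The writhe has a direct meaning in terms of erasures. It is a signed count of the ambiguities that appear when one measurement is lost.

\begin{prop}\label{erasure}
Let $n\geq3$, and let $\Theta$ be a regular family with ambiguities $Q_1,\dots,Q_N$ up to real multiples. The frame $(\Theta,\psi)$ does phase retrieval if and only if $\psi^*Q_k\psi\neq0$ for all $k$. In that case
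\[
w(\Theta,\psi)=\sum_{k=1}^N\epsilon_k\sgn(\psi^*Q_k\psi),
\]
where the signs $\epsilon_k=\pm1$ do not depend on $\psi$.
\end{prop}

\begin{proof}
The first assertion is immediate. For the second, apply Lemma \ref{degree} with $y=\delta_m$, which is not in $E$ because $\Theta$ spans $\C^n$. There is one preimage on each line $\R Q_k$.

Choose $R_1,\dots,R_{m-1}\in T_{Q_k}Y$ with $\Lambda_\Theta(R_j)=\delta_j$, and let $\epsilon_k$ be the orientation of the basis $(R_1,\dots,R_{m-1},Q_k)$. In this basis the Jacobian of $\Lambda_{(\Theta,\psi)}$ is triangular, with determinant $\psi^*Q_k\psi$. Multiplication by any nonzero real number preserves the orientations of $Y$ and of $\R^m$, as $m$ is even. So the sign of the Jacobian is $\epsilon_k\sgn(\psi^*Q_k\psi)$ along the whole punctured line.
\end{proof}

We next compute the writhe of frames that sample a polynomial on two lines through the origin. For $\alpha\in\R$, let $\Psi_\alpha$ consist of the $4n-4$ vectors
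\[
(1,\zeta,\dots,\zeta^{n-1})^T,\qquad \zeta=1,2,\dots,2n-1,\quad \zeta=e^{i\alpha},2e^{i\alpha},\dots,(2n-3)e^{i\alpha}.
\]
Let $\mathcal P_n$ be the set of sequences $(h_1,\dots,h_{2n-3})$ of positive integers with $h_1=h_{2n-3}=1$ and $|h_{k+1}-h_k|=1$. These are the Dyck paths with $2n-4$ steps, so $|\mathcal P_n|=C_{n-2}$, and their entries are at most $n-1$. The injectivity in the next theorem is of the kind found in \cite{BH}. We prove it because the same argument is used in the computation.

\begin{thm}\label{catalan}
Let $n\geq3$, and suppose that $\sin(h\alpha)\neq0$ for $1\leq h\leq n-1$. Then $\Psi_\alpha$ does phase retrieval, and
\begin{equation}\label{paths}
w(\Psi_\alpha)=\pm\sum_{h\in\mathcal P_n}\ \prod_{k=1}^{2n-3}\sgn\sin(h_k\alpha),
\end{equation}
where the sign does not depend on $\alpha$. In particular, $|w(\Psi_\alpha)|=C_{n-2}$ for $0<\alpha<\pi/(n-1)$.
\end{thm}

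\begin{proof}
In this proof, coordinates are indexed by $0,\dots,n-1$, and $V_a$ is the span of $\delta_0,\dots,\delta_a$. For Hermitian $Q$ define the real numbers
\[
u_k=\sum_{j+l=k}Q_{jl},\qquad v_k=\sum_{j+l=k}e^{i\alpha(l-j)}Q_{jl},
\]
and put
\[
L(Q)=(u_0,u_1,v_1,\dots,u_{2n-3},v_{2n-3},u_{2n-2})\in\R^{4n-4}.
\]
The measurements of $Q$ are the values of $\sum u_kt^k$ at $t=1,\dots,2n-1$ and of $\sum v_kt^k$ at $t=1,\dots,2n-3$. Since $v_0=u_0$ and $v_{2n-2}=u_{2n-2}$, interpolation gives $\Lambda_{\Psi_\alpha}=TL$, with $T$ invertible and independent of $\alpha$.

Suppose that $Q=M+M^*$, where $M=fg^T$, $f\in V_a$, $g\in V_b$ and $b\leq a$. Then $u_k=v_k=0$ for $k>a+b$, and
\begin{equation}\label{top}
(u_{a+b},v_{a+b})=\big(2\re M_{ab},\ 2\re(e^{-i\alpha(a-b)}M_{ab})\big),\qquad M_{ab}=f_ag_b.
\end{equation}
As a real linear function of $M_{ab}\in\C$, this pair has determinant $4\sin((a-b)\alpha)$.

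\emph{Step 1: injectivity.} Let $0\neq Q\in\overline Y$, and let $a$ be the index of its last nonzero row. If $Q_{aa}\neq0$, then $u_{2a}\neq0$. Otherwise $Q\in Y$, and $Q=xx^*-yy^*$ with $x,y\in V_a$ independent and $|x_a|=|y_a|\neq0$. Changing the phase of $y$, we may assume that $x_a=y_a$. Then
\begin{equation}\label{factor}
Q=fg^T+(fg^T)^*,\qquad f=\tfrac12(x+y),\quad g=\overline{x-y}.
\end{equation}
Here $f_a\neq0$, and the last nonzero coordinate of $g$ has an index $b<a$. By \eqref{top}, $L(Q)\neq0$. So $L$ vanishes on $\overline Y$ only at $0$, and $\Psi_\alpha$ does phase retrieval.

\emph{Step 2: auxiliary degrees.} For $0\leq b\leq a\leq n-1$ with $b\leq n-2$, let
\[
Z_{a,b}=\{([g],M):[g]\in\mathbb P(V_b),\ M=fg^T\text{ for some }f\in V_a\}.
\]
This is a holomorphic vector bundle over $\mathbb P(V_b)$. Its total space has dimension $2(a+b+1)$, and we give it the complex orientation. Evaluating $u_k$ and $v_k$ at $M+M^*$, define
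\[
L_{a,b}:Z_{a,b}\to\R^{2(a+b+1)},\qquad L_{a,b}=(u_0,\im\tr M,u_1,v_1,\dots,u_{a+b},v_{a+b}).
\]
This map is real linear on each fibre. If it vanishes at $([g],M)$, then $M+M^*=0$ by Step 1. Thus $M$ is skew-Hermitian, of rank at most one and of trace zero, so $M=0$. As the base is compact, $L_{a,b}$ is proper. Denote its degree by $d(a,b)$, and put $d(a,-1)=0$.

We have $Z_{0,0}=\C$ and $L_{0,0}(M)=(2\re M,\im M)$, so $d(0,0)=1$. For $b\geq1$ the last two coordinates of $L_{b,b}$ coincide. The map is then not surjective, and $d(b,b)=0$. We claim that, for $a>b$,
\begin{equation}\label{rec}
d(a,b)=\sgn\sin((a-b)\alpha)\,\big(d(a-1,b)+d(a,b-1)\big).
\end{equation}

By \eqref{top}, the last two coordinates of $L_{a,b}$ vanish exactly on
\[
\{M_{ab}=0\}=Z_{a-1,b}\cup Z_{a,b-1},
\]
where the second piece is empty if $b=0$. On the two pieces, the remaining coordinates are $L_{a-1,b}$ and $L_{a,b-1}$. The intersection of the pieces has smaller dimension. By Sard's theorem we can choose a common regular value $y$ of these two maps outside the image of the intersection.

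At a preimage of $(y,0,0)$, exactly one of $f_a$ and $g_b$ vanishes. So $M_{ab}$ is a holomorphic local coordinate transverse to the piece containing that point. The Jacobian of $L_{a,b}$ is block triangular there. One diagonal block is the Jacobian of the smaller map, and the other has determinant $4\sin((a-b)\alpha)$. All the orientations involved are complex orientations, so adding the local signs gives \eqref{rec}.

Iterating \eqref{rec} expresses $d(n-1,n-2)$ as a sum over the increasing lattice paths from $(1,0)$ to $(n-1,n-2)$ that stay in the region $a>b$. Record such a path by the values $h_{a+b}=a-b$. This identifies $d(n-1,n-2)$ with the sum in \eqref{paths}.

\emph{Step 3: comparison with the writhe.} Let $Y^\circ$ consist of those $Q\in Y$ for which $Q_{n-1,n-1}=0$ and the last row is nonzero. At such a point the function $u_{2n-2}=Q_{n-1,n-1}$ has nonzero differential on $Y$, as one sees by differentiating $U^*QU$ at $U=I$. So $Y^\circ$ is a smooth hypersurface, oriented by this function and the orientation of $Y$.

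Let $Z^\circ\subset Z_{n-1,n-2}$ be the set where $f_{n-1}\neq0$. It is the complement of a complex hypersurface, so it is connected. The map
\[
Z^\circ\to Y^\circ\times\R,\qquad([g],M)\mapsto(M+M^*,\ \im\tr M)
\]
is a diffeomorphism. To see this, normalize $f_{n-1}=1$. Then $g^T$ is the last row of $Q=M+M^*$. For each $Q\in Y^\circ$ a suitable $f$ exists by \eqref{factor}, and it is unique up to adding $it\bar g$ with $t\in\R$. That addition changes $\im\tr M$ by $t\|g\|^2$. So $f$ is the unique solution of a real linear system depending smoothly on the data. By connectedness, the diffeomorphism multiplies orientations by one fixed sign, which does not involve $\alpha$.

Write $L=(L',u_{2n-2})$. Choose a regular value $y\in\R^{4n-5}$ of $L'|_{Y^\circ}$ outside the images under $L'$ of $\{\pm xx^*\}$ and of the elements of $\overline Y$ with zero last row. This is possible because these sets have dimensions $2n-1$ and $4n-8$, both less than $4n-5$.

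The preimages of $(y,0)$ under $L$ then all lie in $Y^\circ$. By Lemma \ref{degree}, their signed count is $w(\Psi_\alpha)$, up to a fixed sign. Under the diffeomorphism, $L_{n-1,n-2}$ becomes $(Q,t)\mapsto(L'(Q),t)$, up to the order of the coordinates. Points outside $Z^\circ$ give matrices with zero last row, so they contribute no preimages. The same signed count therefore equals $\pm d(n-1,n-2)$. This proves \eqref{paths}.

If $0<\alpha<\pi/(n-1)$, every term of the sum equals $1$.
\end{proof}

To obtain a classification we need the following theorem of Haefliger. Its \emph{Gauss maps} are equivariant with respect to the exchange of the two points and the antipodal map of the sphere.

\begin{thm}[\cite{Hae}]\label{haef}
Let $\mathcal M$ be a closed smooth $d$-manifold, and let $2q>3(d+1)$. Two smooth embeddings $\mathcal M\to\R^q$ are smoothly isotopic if and only if their Gauss maps
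\[
\{(p,p')\in\mathcal M^2:p\neq p'\}\to S^{q-1},\qquad(p,p')\mapsto\frac{F(p)-F(p')}{\|F(p)-F(p')\|},
\]
are equivariantly homotopic.
\end{thm}

We can now prove the main result.

\begin{thm}\label{class}
For each $n\geq2$ there is an integer $M_n\equiv C_{n-2}\pmod 2$, with $C_{n-2}\leq M_n\leq2^{4n-5}$, such that the following hold for every frame $\Phi$ of $4n-4$ vectors in $\C^n$.
\begin{itemize}
\item[(i)] The values of the writhe on $PD_\Phi$ are exactly $-M_n,-M_n+2,\dots,M_n$. In particular, $PD_\Phi$ has at least $C_{n-2}+1$ components.
\item[(ii)] If $n\geq4$, two elements of $PD_\Phi$ have smoothly isotopic intensity maps if and only if they have the same writhe. Thus the duals of $\Phi$ realize exactly $M_n+1$ knot types.
\end{itemize}
\end{thm}

\begin{proof}
(i) Every value of $w$ is taken on an open set of frames. By Lemma \ref{transfer}(i) and the invariance under $GL_n(\C)$, it is also taken on $PD_\Phi$. So it is enough to find the set of writhes of all phase retrieval frames. This set is symmetric about $0$.

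If $n=2$, then $X$ is a sphere in the three dimensional space of traceless Hermitian matrices. A Parseval phase retrieval frame maps this space isomorphically onto $H_0$. Hence $w=\pm1$, and $M_2=1=C_0$.

Let $n\geq3$, and let $\Psi$ and $\Psi'$ do phase retrieval. We pass from one to the other by changing one vector at a time. By Theorem \ref{known}, Lemma \ref{regular} and Fubini's theorem, a small perturbation of the pair keeps both writhes and ensures that, for every $j$,
\[
(\psi'_1,\dots,\psi'_j,\psi_{j+1},\dots,\psi_m)
\]
does phase retrieval and becomes regular when its $j$th vector is deleted.

Fix $j$, and let $Q_1,\dots,Q_N$ be the ambiguities of this regular family. The pairwise intersections of the sets $\mathcal N(Q_k)$ have codimension at least two. So we can join $\psi_j$ to $\psi'_j$ by a polygonal path that avoids these intersections and has no vertex on any $\mathcal N(Q_k)$. The path meets the hypersurfaces finitely many times, and only one at a time. By Proposition \ref{erasure}, applied after moving the $j$th vector to the last place, each meeting changes the writhe by $0$ or $\pm2$.

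Thus $w(\Psi)\equiv w(\Psi')\pmod2$, and every intermediate integer of this parity is a writhe. The bounds on $M_n$ and its parity follow from Lemma \ref{degree} and Theorem \ref{catalan}.

(ii) Isotopic embeddings have equal writhes. For the converse, apply Theorem \ref{haef} with $d=2n-2$ and $q=4n-5$. The inequality $2q>3(d+1)$ holds for $n\geq4$.

Two distinct points of $\CP^{n-1}$ lie on a unique projective line, which is a round $2$-sphere, and orthogonal pairs are its antipodal pairs. Move the two points apart at equal speeds along their great circle until they are antipodal. This is an equivariant deformation retraction of the space of distinct pairs onto $X$. It remains to show that two odd maps $X\to S^{4n-6}$ of the same degree are homotopic through odd maps.

Odd maps are sections of an $S^{4n-6}$-bundle over the closed connected $(4n-6)$-manifold $X/\pm$. The only obstruction to a homotopy between two sections lies in the top cohomology of $X/\pm$, with local coefficients $\pi_{4n-6}(S^{4n-6})$. Both the involution of $X$ and the antipodal map of $S^{4n-6}$ reverse orientation, so these coefficients form the orientation system of $X/\pm$. The obstruction group is therefore $\mathbb Z$, and its pullback to $H^{4n-6}(X;\mathbb Z)=\mathbb Z$ is multiplication by two. The pullback of the obstruction is the difference of the degrees. So equal degrees force the obstruction to vanish.
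\end{proof}

\begin{cor}
Let $n\geq3$.
\begin{itemize}
\item[(i)] If a phase retrieval frame of $4n-4$ vectors has nonzero writhe, then erasing any one of its vectors destroys phase retrieval.
\item[(ii)] Every frame of $4n-4$ vectors in $\C^n$ has a nonempty open set of phase retrieval duals for which the erasure of any one vector creates at least $C_{n-2}$ pairwise nonproportional ambiguities.
\end{itemize}
\end{cor}

\begin{proof}
If the frame still does phase retrieval without its $j$th vector, then $\delta_j$ has no preimage in $\overline Y$. Lemma \ref{degree} then gives $w=0$, which proves (i).

For (ii), choose a frame in $\mathcal U_\Phi$ of writhe $C_{n-2}$ all of whose subfamilies of $m-1$ vectors are regular, and apply $\pi_\Phi$. By Proposition \ref{erasure}, each subfamily has at least $C_{n-2}$ nonproportional ambiguities. They persist under small perturbations, by the implicit function theorem.
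\end{proof}

\begin{rem}
The number $C_{n-2}$ is odd exactly when $n-1$ is a power of two. In those dimensions all writhes are odd, so no $4n-5$ vectors do phase retrieval. This recovers a theorem of \cite{CEHV}, whose proof uses the parity of the degree of a determinantal variety.
\end{rem}

\subsection{Examples}

\begin{ex}
Four vectors $(1,z_j)^T$ in $\C^2$ have an ambiguity exactly when the points $z_j$ lie on a circle or a line. So they do phase retrieval exactly when the points are distinct and their cross ratio is not real. For every frame $\Phi$ of four vectors in $\C^2$, the set $PD_\Phi$ has two components. They correspond to the two half planes of cross ratios, and have writhes $1$ and $-1$.
\end{ex}

\begin{ex}
Write $s_h=\sgn\sin(h\alpha)$. For $n=4$, formula \eqref{paths} reads $w(\Psi_\alpha)=\pm(s_1+s_3)$. So $\Psi_{\pi/4}$ has writhe $\pm2$. On the other hand, Vinzant's phase retrieval frame of eleven vectors \cite{Vin}, with any twelfth vector added, has writhe $0$. These two frames cannot be joined by any continuous family of injective measurement maps $\CP^3\to\R^{11}$.

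For $n=5$ the formula reads $w(\Psi_\alpha)=\pm(2s_2+2s_1s_2s_3+s_4)$. The expression in parentheses equals $5$, $3$ and $-1$ on the intervals $(0,\pi/4)$, $(\pi/4,\pi/3)$ and $(\pi/3,\pi/2)$, respectively.
\end{ex}

\section{Universality in the Real Case}

In this section $\F=\R$ and $m=2n-1$, so $PD_\Phi$ is the set of full spark duals. For $\Phi=\{\delta_1,\delta_2,\delta_1+\delta_2\}$, the three lines found in \cite[Example 2.5]{AAK} cut $D_\Phi$ into seven convex regions, and the canonical dual lies in the triangle. We show that in higher dimensions this triangle is replaced by a set of arbitrary homotopy type.

For a full spark $r\times p$ matrix, let $\chi$ be the list of signs of its $r\times r$ minors, taken up to a common sign. We call $\chi$ a \emph{pattern} of size $r\times p$. It is a realizable uniform oriented matroid, and it depends only on the row space. The \emph{realization space} $\mathcal R(\chi)$ is the set of row spaces with pattern $\chi$. Each of them has a unique representative $(I,A)$, so $\mathcal R(\chi)$ is an open subset of $\R^{r\times(p-r)}$. We use Mn\"ev's theorem in the following form.

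\begin{thm}[\cite{Mnev}; see also {\cite[Section 8.6]{OM}}]\label{mnev}
For every finite simplicial complex $K$ there are an integer $p$ and a pattern $\chi$ of size $3\times p$ such that $\mathcal R(\chi)$ is homotopy equivalent to $K$.
\end{thm}

Two standard operations on oriented matroids bring the pattern to the size we need.

\begin{lem}\label{pad}
For every finite simplicial complex $K$ and all sufficiently large $n$, there is a pattern of size $n\times(2n-1)$ whose realization space is homotopy equivalent to $K$.
\end{lem}

\begin{proof}
First, we can add a column without changing the homotopy type. Given a matrix with pattern $\chi$ of size $r\times p$, append the vector $\psi_1+\varepsilon\psi_2+\dots+\varepsilon^{r-1}\psi_r$. For small $\varepsilon>0$, each new minor has the sign of its first nonzero coefficient as a polynomial in $\varepsilon$. The resulting pattern $\chi'$ therefore depends only on $\chi$.

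The set $\mathcal R(\chi')$ is open in $\mathcal R(\chi)\times\R^r$, and its fibres over $\mathcal R(\chi)$ are nonempty and convex. A partition of unity gives a continuous section, and straight lines in the fibres retract $\mathcal R(\chi')$ onto it.

Second, the maximal minors of a subspace and the complementary minors of its orthogonal complement agree, up to fixed signs and a common factor. So taking orthogonal complements is a homeomorphism from $\mathcal R(\chi)$ onto the realization space of a pattern of size $(p-r)\times p$.

Start with the pattern in Theorem \ref{mnev}, and let $n\geq\max(p-3,4)$. Add columns to reach size $3\times(n+3)$. Take orthogonal complements to reach size $n\times(n+3)$. Then add columns to reach size $n\times(2n-1)$.
\end{proof}

\begin{thm}\label{univ}
Let $K$ be a finite connected simplicial complex. For all sufficiently large $n$ the following hold.
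\begin{itemize}
\item[(i)] There is a Parseval phase retrieval frame $\Phi$ of $2n-1$ vectors in $\R^n$ such that the component of its canonical dual in $PD_\Phi$ is homotopy equivalent to $K$.
\item[(ii)] For every frame $\Phi$ of $2n-1$ vectors in $\R^n$, there are a component $\mathcal C$ of $PD_\Phi$ and maps $K\to\mathcal C\to K$ whose composition is homotopic to the identity.
\end{itemize}
\end{thm}

\begin{proof}
Let $\chi$ be the pattern given by Lemma \ref{pad}.

(i) Choose an element of $\mathcal R(\chi)$, and let the rows of $\Phi$ be an orthonormal basis of it. Then $\Phi$ is a full spark Parseval frame, and it is its own canonical dual. If $\Psi$ has pattern $\chi$, all the terms in the Cauchy--Binet expansion
\[
\det(\Psi\Phi^T)=\sum_{|J|=n}\det\Psi_J\,\det\Phi_J
\]
are nonzero and have the same sign. So $\Psi\in\mathcal U_\Phi$. By Lemma \ref{transfer}, $\pi_\Phi$ induces a homeomorphism of $\mathcal R(\chi)$ onto the set of duals with pattern $\chi$. The pattern is locally constant on $PD_\Phi$, so this set is open and closed in $PD_\Phi$. It is connected and contains $\Phi$, so it is the component of $\Phi$.

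(ii) Reorder $\Phi$ so that its first $n$ vectors form a basis. Let $x\mapsto(I,A(x))$ be a homotopy equivalence $K\to\mathcal R(\chi)$. Scaling columns by positive numbers preserves the pattern, so this map is homotopic to $x\mapsto(I,\varepsilon A(x))$ for every $\varepsilon>0$. As $K$ is compact, the latter map takes values in $\mathcal U_\Phi$ when $\varepsilon$ is small.

Composing with $\pi_\Phi$ maps $K$ into a component $\mathcal C$ of $PD_\Phi$, all of whose elements have pattern $\chi$. Taking row spaces maps $\mathcal C$ to $\mathcal R(\chi)$, and the composition $K\to\mathcal C\to\mathcal R(\chi)$ is a homotopy equivalence. Following it with a homotopy inverse proves (ii).
\end{proof}

\begin{cor}
Every finitely presented group is the fundamental group of the component of the canonical dual in $PD_\Phi$, for some $n$ and some phase retrieval frame $\Phi$ of $2n-1$ vectors in $\R^n$.
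\end{cor}

\begin{proof}
Apply Theorem \ref{univ}(i) to a triangulated presentation complex of the group.
\end{proof}

We finish by counting the components.

\begin{prop}\label{count}
For every frame $\Phi$ of $2n-1$ vectors in $\R^n$, the number of components of $PD_\Phi$ is at least $2^{n(n-1)(n-2)/3}$ and at most $2^{2n^3+O(n^2\log n)}$.
\end{prop}

\begin{proof}
Each pattern of size $n\times(2n-1)$ occurs on an open set of frames, and hence on $PD_\Phi$ by Lemma \ref{transfer}. Different patterns lie in different components. The patterns of the matrices $(I,A)$ correspond to the sign lists of all square minors of the $n\times(n-1)$ matrix $A$.

Choose the entries of $A$ row by row, keeping them algebraically independent over $\mathbb Q$. There are $\binom{j+l-2}{j-1}$ square minors whose last row is $j$ and whose last column is $l$. When $A_{jl}$ is chosen, each of these minors is a nonconstant affine function of it. Their zeros are distinct, since different minors of a matrix of indeterminates are nonproportional irreducible polynomials. So there are $\binom{j+l-2}{j-1}+1$ intervals in which to choose $A_{jl}$, and they give different signs. The number of patterns is thus at least
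\[
\prod_{j=1}^n\prod_{l=1}^{n-1}\binom{j+l-2}{j-1}\geq\prod_{j=1}^n\prod_{l=1}^{n-1}2^{\min(j,l)-1}=2^{n(n-1)(n-2)/3}.
\]

For the upper bound, identify $D_\Phi$ with $\R^{n(n-1)}$, and let $\Delta$ be the product of the maximal minors. Its degree $e$ is at most $n\binom{2n-1}{n}\leq n4^n$. The set $PD_\Phi$ is homeomorphic to the real variety $\{(\Psi,t):t\Delta(\Psi)=1\}$. By Milnor's bound \cite{Mil}, this variety has at most $(e+1)(2e+1)^{n(n-1)}$ components.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alon} N. Alon, \emph{The number of polytopes, configurations and real matroids}, Mathematika 33 (1986), 62--71.

\bibitem{AAK} F. Arabyani-Neyshaburi, A. A. Arefijamaal and R. A. Kamyabi-Gol, \emph{Characterization of (weak) phase retrieval dual frames}, arXiv:2301.05045.

\bibitem{BCE} R. Balan, P. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. 20 (2006), 345--356.

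\bibitem{BCMN} A. S. Bandeira, J. Cahill, D. G. Mixon and A. A. Nelson, \emph{Saving phase: injectivity and stability for phase retrieval}, Appl. Comput. Harmon. Anal. 37 (2014), 106--125.

\bibitem{OM} A. Bj\"orner, M. Las Vergnas, B. Sturmfels, N. White and G. M. Ziegler, \emph{Oriented Matroids}, 2nd ed., Cambridge University Press, 1999.

\bibitem{BH} B. G. Bodmann and N. Hammen, \emph{Stable phase retrieval with low-redundancy frames}, Adv. Comput. Math. 41 (2015), 317--331.

\bibitem{CMS} J. Cahill, D. G. Mixon and N. Strawn, \emph{Connectivity and irreducibility of algebraic varieties of finite unit norm tight frames}, SIAM J. Appl. Algebra Geom. 1 (2017), 38--72.

\bibitem{CEHV} A. Conca, D. Edidin, M. Hering and C. Vinzant, \emph{An algebraic characterization of injectivity in phase retrieval}, Appl. Comput. Harmon. Anal. 38 (2015), 346--356.

\bibitem{EG} A. Eremenko and A. Gabrielov, \emph{Degrees of real Wronski maps}, Discrete Comput. Geom. 28 (2002), 331--347.

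\bibitem{Hae} A. Haefliger, \emph{Plongements diff\'erentiables dans le domaine stable}, Comment. Math. Helv. 37 (1962/63), 155--176.

\bibitem{HMW} T. Heinosaari, L. Mazzarella and M. M. Wolf, \emph{Quantum tomography under prior information}, Comm. Math. Phys. 318 (2013), 355--374.

\bibitem{Li} Z. Li, \emph{Resolution of Vinzant's conjecture on phase retrieval injectivity}, arXiv:2606.17922.

\bibitem{Mil} J. Milnor, \emph{On the Betti numbers of real varieties}, Proc. Amer. Math. Soc. 15 (1964), 275--280.

\bibitem{Mnev} N. E. Mn\"ev, \emph{The universality theorems on the classification problem of configuration varieties and convex polytopes varieties}, in: Topology and Geometry, Rohlin Seminar, Lecture Notes in Math. 1346, Springer, 1988, 527--543.

\bibitem{OT} C. Okonek and A. Teleman, \emph{A wall-crossing formula for degrees of real central projections}, Internat. J. Math. 25 (2014).

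\bibitem{Vin} C. Vinzant, \emph{A small frame and a certificate of its injectivity}, in: Sampling Theory and Applications (SampTA), IEEE, 2015, 197--200.

\bibitem{Viro} O. Viro, \emph{Encomplexing the writhe}, in: Topology, Ergodic Theory, Real Algebraic Geometry, Amer. Math. Soc. Transl. Ser. 2, 202 (2001), 241--256.

\end{thebibliography}

\end{document}
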